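# Beyond Horn-ALCHIQ in OBDA: When Do DL-Lite Rewritings Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ontology-based data access (OBDA), a database is queried through an ontology, to which it is tied by a mapping. Botoeva et al. (2016) proposed moving part of an expressive ontology into the mapping, so that only a DL-Lite$_R$ ontology remains. For Horn-ALCHIQ they gave a sufficient condition for doing so without loss. We give a necessary and sufficient condition, and we admit transitive roles and disjunction. As in their work, TBoxes are in normal form and all their symbols may occur in queries.

We prove that a SHIQ specification with a first-order mapping has a DL-Lite$_R$ rewriting that preserves unions of conjunctive queries (UCQs) exactly when its atomic queries are first-order rewritable and every consistent instance has a forest-shaped universal model. For Horn TBoxes, the same condition characterizes the original notion, which preserves conjunctive queries (CQs). For mappings made of UCQs, the existence of a CQ-preserving rewriting is 2ExpTime-complete in Horn-SHI, and undecidable in both Horn-ALCHIQ and ALCHI. For such mappings, the existence of a UCQ-preserving rewriting is decidable in SHI.

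## 1 Introduction

Ontology-based data access (OBDA) lets users query a relational database in the vocabulary of an ontology. A mapping populates the concepts and roles by SQL queries, and the axioms of a TBox supply further answers. OBDA systems normally require the TBox to be in DL-Lite$_R$, the logic behind OWL 2 QL. Every conjunctive query (CQ) can then be translated into a first-order (FO) query over the database (Calvanese et al. 2007).

Take a bank whose TBox contains $\mathsf{Branch}\sqsubseteq\exists\mathsf{partOf}.\mathsf{Bank}$, declares $\mathsf{partOf}$ transitive, and makes desks, branches and banks pairwise disjoint. Suppose that each row $V(x,y)$ of a table is mapped to $\mathsf{Desk}(x)$, $\mathsf{Branch}(y)$ and $\mathsf{partOf}(x,y)$. Every atomic query is then FO-rewritable. However, on the row $V(d,b)$ the query
$$\exists z\,\big(\mathsf{partOf}(x,z)\wedge\mathsf{partOf}(y,z)\wedge\mathsf{Bank}(z)\big)$$
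has the answer $(d,b)$, although no bank is named. No DL-Lite$_R$ specification behaves in this way, since its unnamed objects are never shared between two individuals. If the table has a third column that is mapped to the bank of each branch, the difficulty disappears. So it depends on the mapping whether transitivity can be compiled away.

Botoeva et al. (2016) introduced such compilations under the name *CQ-rewritings*. They construct a rewriting for a Horn-ALCHIQ specification under the assumption that the atomic queries of its TBox are FO-rewritable over all ABoxes. They show that the existence of a rewriting is undecidable for FO mappings. They decide it in 4ExpTime for Horn-ALCHI when the mapping consists of unions of CQs (UCQs). The extension to Horn-SHIQ and the complexity of the problem are the first two questions they leave open.

We answer both questions, and also go beyond Horn TBoxes. We keep their conventions: TBoxes are in normal form, and queries may use every symbol of the TBox. Our main result is that a SHIQ specification with an FO mapping has a rewriting preserving all UCQs if and only if

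- its atomic queries are FO-rewritable relative to the mapping, and
- each of its consistent instances has a universal model that is a forest.

One DL-Lite$_R$ TBox, computable in exponential time, then serves all mappings for which a rewriting exists. For Horn TBoxes, preserving CQs and preserving UCQs are the same requirement. For UCQ mappings we obtain the following classification.

| TBox (normal form) | CQ-rewritability | UCQ-rewritability |
|---|---|---|
| Horn-ALCHI, Horn-SHI | 2ExpTime-complete | 2ExpTime-complete |
| ALCHI, SHI | undecidable | decidable |
| Horn-ALCHIQ up to SHIQ | undecidable | undecidable |

FO-rewritability of a single query is by now well understood. It is 2ExpTime-complete for monadic Datalog (Benedikt et al. 2015; see also Kikot et al. 2021), for frontier-guarded rules (Barceló et al. 2018), and for Horn-SHIF without transitive roles in the query (Bienvenu et al. 2016). It is decidable for monadic disjunctive Datalog (Feier, Kuusisto, and Lutz 2019). We use two of these algorithms as subroutines. For Horn-ALCHI, our upper bound follows quite directly from that of Barceló et al. As the example shows, however, rewriting the atomic queries does not suffice once roles can be transitive.

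Our treatment of disjunction builds on the materializations of Lutz and Wolter (2017). Its local analysis of models is close in spirit to Hernich et al. (2018), who ask when a TBox can be replaced by a Horn TBox over all ABoxes. Our undecidability results have relatives in monadic Datalog with inequalities (Gaifman et al. 1993) and in CQ inseparability for ALC (Botoeva et al. 2019).

Section 2 fixes notation, and Section 3 sets up the framework. Section 4 contains the rewriting algorithm and the characterization. Section 5 treats the decision problems, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Ontologies

A *role* is a role name $P$ or its inverse $P^-$. A SHIQ TBox *in normal form* is a finite set of role inclusions (RIs), role disjointness axioms, transitivity axioms, and concept inclusions (CIs) $\sqcap_i A_i\sqsubseteq C$. Here $C$ has one of the forms
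$$B_1\sqcup\dots\sqcup B_k,\qquad \exists R.B,\qquad \forall R.B,\qquad {\le}n\,R.B .$$
The $A_i$, $B_j$ and $B$ are concept names, and $n\ge1$ is written in unary. In existential and at-most restrictions, $B$ may also be $\top$. The empty conjunction is $\top$, and the empty disjunction is $\bot$.

We write $\sqsubseteq^*$ for the reflexive and transitive closure of the RIs and their inverses. A role is *transitive* if it or its inverse is declared so. As usual, roles in at-most restrictions and disjointness axioms have no transitive subrole.

A TBox is *Horn* if always $k\le1$ and $n=1$. Omitting at-most restrictions gives SHI, omitting transitivity gives ALCHIQ, and omitting both gives ALCHI. All TBoxes in these logics are in normal form. A DL-Lite$_R$ TBox consists of inclusions and disjointness axioms between roles, and between concepts of the forms $A$ and $\exists R$. The signature of a TBox $T$ is $\mathrm{sig}(T)$.

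An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $P(a,b)$, with set of individuals $\mathrm{ind}(\mathcal A)$. An *ontology* is a pair $\langle T,\mathcal A\rangle$. Individuals denote themselves, and homomorphisms fix them. The *saturation* $\mathrm{sat}(\mathcal A)$ consists of all entailed assertions over $\mathrm{sig}(T)$ and $\mathrm{ind}(\mathcal A)$. We also regard ABoxes as finite interpretations.

### 2.2 OBDA and Mappings

An *OBDA specification* $\mathcal P=\langle T,M,\mathcal S\rangle$ consists of a TBox, a mapping and a relational schema. The *mapping* is a finite set of assertions $\varphi(\vec x)\leadsto N(\vec x)$, where $N\in\mathrm{sig}(T)$ and $\varphi$ is a constant-free FO query over $\mathcal S$. In a *UCQ mapping* every $\varphi$ is a UCQ, or without loss of generality a CQ. Heads $P(x,x)$ are allowed.

A database $D$ yields the ABox $\mathcal A_{M,D}$. We call $D$ *consistent* if $\langle T,\mathcal A_{M,D}\rangle$ has a model.

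We disregard databases that yield the empty ABox. This matters only if $T$ alone entails a Boolean query, in which case no rewriting could be correct on the empty database.

### 2.3 Query Answering

The *certain answers* $\mathrm{cert}(q,\mathcal P,D)$ to a UCQ $q$ are the tuples over $\mathrm{ind}(\mathcal A_{M,D})$ that satisfy $q$ in all models of $\langle T,\mathcal A_{M,D}\rangle$. Queries may use transitive roles. The *atomic queries* are $A(x)$ and $P(x,y)$, for $A,P\in\mathrm{sig}(T)$.

A query $q$ is *FO-rewritable for* $\mathcal P$ if some FO query over $\mathcal S$ returns $\mathrm{cert}(q,\mathcal P,D)$ on every $D$, consistent or not. If $T$ is in DL-Lite$_R$, every UCQ is FO-rewritable (Calvanese et al. 2007).

A model of $\langle T,\mathcal A\rangle$ is *universal* if every Boolean CQ over $\mathrm{sig}(T)$ that holds in it, with constants from $\mathrm{ind}(\mathcal A)$ allowed, holds in all models. Such a model gives the certain answers to all UCQs.

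## 3 An Extended Rewriting Framework

The case $\mathcal Q=\mathrm{CQ}$ of the next definition is due to Botoeva et al. (2016).

**Definition 1.** Let $\mathcal Q$ be CQ or UCQ. A *$\mathcal Q$-rewriting* of $\mathcal P=\langle T,M,\mathcal S\rangle$ is a specification $\mathcal P'=\langle T',M',\mathcal S\rangle$ such that (i) $\mathrm{sig}(T)\subseteq\mathrm{sig}(T')$, (ii) $T'$ is in DL-Lite$_R$, and (iii) $\mathrm{cert}(q,\mathcal P,D)=\mathrm{cert}(q,\mathcal P',D)$ for all $q\in\mathcal Q$ over $\mathrm{sig}(T)$ and all $D$. If one exists, $\mathcal P$ is *$\mathcal Q$-rewritable*.

The mapping $M'$ may use arbitrary FO queries, even if $M$ is a UCQ mapping.

Two elements of an interpretation are *neighbours* if some role connects them. An element with a loop is its own neighbour.

**Definition 2.** A *forest* is obtained from an interpretation with domain $\mathrm{ind}(\mathcal A)$ by attaching trees of *anonymous* elements to the individuals, so that the neighbours of an anonymous element are exactly its parent and its children. A specification has the *forest property* if, for every consistent $D$, the ontology $\langle T,\mathcal A_{M,D}\rangle$ has a universal model that is a forest.

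The forest must itself satisfy all axioms, including transitivity.

**Example 3.** The two-column specification of Section 1 lacks the forest property. The three-column one has it, since its saturated ABoxes are already models.

Now let $T=\{\mathsf{Account}\sqsubseteq\mathsf{Private}\sqcup\mathsf{Corporate}\}$. If the mapping classifies every account that it produces, the forest property holds. If it populates only $\mathsf{Account}$, the property fails. In the latter case, dropping the axiom preserves the answers to CQs, but not to UCQs. ∎

## 4 Rewriting SHIQ OBDA Specifications

A non-Horn TBox has no chase from which a DL-Lite$_R$ TBox could be read off. We show instead that a universal forest model, if there is one, can be built from finitely many local choices.

### 4.1 Completions

The *type* of an element is the set of its concept names. The *link* from $d$ to $e$ is the set of roles that contain $(d,e)$. The *label* of a neighbour $e$ at $d$ is the pair $(\rho,u)$ of this nonempty link and the type of $e$. A label *dominates* another if it contains it componentwise.

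An element $d$ is *correct* if

- all CIs hold at $d$,
- all RIs and disjointness axioms hold on the edges at $d$, and
- $S(x,d)$ and $S(d,y)$ imply $S(x,y)$, for every transitive $S$.

A *cell* $(t,\rho,u)$ stands for an element of type $u$ whose only neighbour is a parent of type $t$, at which it has label $(\rho,u)$. A *site* is a cell, or an individual within $\mathrm{sat}(\mathcal A)$.

**Definition 4.** A set $X$ of labels *fits* a site if, once the site is given one new child for each label in $X$, the site is correct and each new child is its only witness for some existential CI that applies to it. The *viable* cells form the largest set of cells in which every cell has a fitting set whose children have cells in the set. A *completion* of a site is a fitting set whose children have viable cells. A completion $X$ is *least* if, for every completion $Y$ of the site, each label in $X$ is dominated by a label in $Y$.

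A fitting set has at most $|T|$ labels, and none of them dominates another. So a site has at most one least completion.

Let $\mathcal K(\mathcal A)$ be the forest that starts from $\mathrm{sat}(\mathcal A)$ and recursively gives each element the children in the least completion of its site. An element without a least completion gets no children.

**Lemma 5.** *Let $T$ be a SHIQ TBox in normal form. If $\langle T,\mathcal A\rangle$ has a universal forest model, then every element of $\mathcal K(\mathcal A)$ has a least completion, and $\mathcal K(\mathcal A)$ is a universal model.*

### 4.2 Rewriting to DL-Lite$_R$

> **Input:** a SHIQ TBox $T$ in normal form.
> **Output:** a DL-Lite$_R$ TBox $T_r$ and FO formulas $\theta_c(x)$ over $\mathrm{sig}(T)$.
>
> **Step 1.** Compute the viable cells. Let $X_c$ be the least completion of the cell $c$, or $\emptyset$ if there is none.
>
> **Step 2.** For each cell $c=(t,\rho,u)$, take fresh names $G_c$ and $P_c$, and put into $T_r$:
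> - $G_c\sqsubseteq\exists P_c$;
> - $P_c\sqsubseteq R$ for $R\in\rho$, and $\exists P_c^-\sqsubseteq A$ for $A\in u$;
> - $\exists P_c^-\sqsubseteq G_{(u,\rho',u')}$ for $(\rho',u')\in X_c$.
>
> Add $N\sqsubseteq N$ for all $N\in\mathrm{sig}(T)$.
>
> **Step 3.** Let $\theta_c(x)$ say that $x$ has type $t$ and has a least completion containing $(\rho,u)$.

*Figure 1: The rewriting algorithm.*

Given the output of Figure 1 and an ABox $\mathcal A$, put
$$\mathcal A_r=\mathrm{sat}(\mathcal A)\cup\{G_c(b)\mid \mathrm{sat}(\mathcal A)\models\theta_c(b)\}.$$
The algorithm succeeds on every ABox on which any DL-Lite$_R$ ontology does.

**Theorem 6.** *Let $T$ be a SHIQ TBox in normal form. The algorithm runs in exponential time. For every nonempty ABox $\mathcal A$ over $\mathrm{sig}(T)$ that is consistent with $T$, the following are equivalent:*

1. *some DL-Lite$_R$ ontology has the same certain answers as $\langle T,\mathcal A\rangle$ to all UCQs over $\mathrm{sig}(T)$;*
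2. *$\langle T,\mathcal A\rangle$ has a universal forest model;*
3. *$\langle T_r,\mathcal A_r\rangle$ has the same certain answers as $\langle T,\mathcal A\rangle$ to all UCQs over $\mathrm{sig}(T)$.*

A mapping can produce $\mathcal A_r$ as soon as it can produce $\mathrm{sat}(\mathcal A)$. This leads to our main result.

**Theorem 7.** *Let $\mathcal P=\langle T,M,\mathcal S\rangle$ have a SHIQ TBox in normal form and an FO mapping. Then $\mathcal P$ is UCQ-rewritable if and only if it has the forest property and all atomic queries are FO-rewritable for $\mathcal P$. In that case it has a UCQ-rewriting with TBox $T_r$.*

Links have to be sets of roles, even without transitivity and disjunction.

**Example 8.** Let $T$ consist of $A\sqsubseteq\exists R_i.B$ and $R_i\sqsubseteq R$ for $i=1,2$, together with $A\sqsubseteq{\le}1\,R.B$. On the ABox $\{A(a)\}$, the least completion of $a$ has the single label $(\{R_1,R_2,R\},\{B\})$. So our rewriting correctly returns $a$ for $\exists y\,(R_1(x,y)\wedge R_2(x,y))$.

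The algorithm printed in the extended version of Botoeva et al. (2016) misses this answer. It introduces fresh roles only for restrictions on a single role, and none of them is entailed to lie below both $R_1$ and $R_2$. Their inseparability theorem thus needs role conjunctions when at-most restrictions are present. Our proofs do not use that theorem. ∎

### 4.3 Horn TBoxes

For Horn TBoxes, the forest property can be read off a chase. We first adapt the usual elimination of transitivity (see, e.g., Kazakov 2009). Given any SHIQ TBox $T$, obtain $T^+$ by adding the following.

- For each CI $\sqcap_iA_i\sqsubseteq\forall R.B$ of $T$ and each transitive $S\sqsubseteq^*R$: a fresh name $Z$, with $\sqcap_iA_i\sqsubseteq\forall S.Z$, $Z\sqsubseteq\forall S.Z$ and $Z\sqsubseteq B$.
- For each role $R$: a fresh name $L_R$, with $\top\sqsubseteq\forall Q.L_R$ whenever $Q\sqsubseteq^*S$ and $Q^-\sqsubseteq^*S$ for some transitive $S\sqsubseteq^*R$.

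The name $L_R$ records an $R$-loop that arises by going to a neighbour and back. Let $\mathcal P^+$ be $\mathcal P$ with TBox $T^+$, and let $T^0$ be $T^+$ without its transitivity axioms. The *closure* $I^{tr}$ of an interpretation $I$ adds $R(d,e)$ whenever a nonempty $S$-path leads from $d$ to $e$, for a transitive $S\sqsubseteq^*R$.

**Lemma 9.** *Let $T$ be a SHIQ TBox in normal form. If $I\models T^0$, then $I^{tr}\models T^+$. Moreover, $\mathcal P$ has the forest property iff $\mathcal P^+$ does, and $\mathcal P$ is UCQ-rewritable iff $\mathcal P^+$ is.*

Now let $T$ be Horn. For a satisfiable type $t$, let $\mathrm{req}(t)$ be the set of maximal labels $(\rho,u)$ such that $T^0\models\sqcap t\sqsubseteq\exists(\sqcap\rho).\sqcap u$. The forest $\mathcal C(\mathcal A)$ starts from the saturation of $\mathcal A$ under $T^+$. Each element of type $t$ receives a child for every label in $\mathrm{req}(t)$ that is not dominated by the label of its parent or of an individual neighbour. This is a variant of the standard canonical model (Eiter et al. 2012).

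**Lemma 10.** *Let $T$ be a Horn-SHIQ TBox in normal form, and let $\langle T^+,\mathcal A\rangle$ be consistent. Then $\mathcal C(\mathcal A)^{tr}$ is a universal model of it. A universal forest model exists iff $\mathcal C(\mathcal A)$ satisfies the transitivity axioms.*

**Corollary 11.** *A specification with a Horn-SHIQ TBox in normal form and an FO mapping is CQ-rewritable iff it is UCQ-rewritable. This holds iff its atomic queries are FO-rewritable and $\mathcal C(\mathcal A_{M,D})$ satisfies the transitivity axioms for every consistent $D$. For Horn-ALCHIQ, FO-rewritability of the atomic queries alone is necessary and sufficient.*

## 5 Deciding Rewritability

Since FO mappings make the problem undecidable (Botoeva et al. 2016), we turn to UCQ mappings.

**Theorem 12.** *CQ-rewritability is 2ExpTime-complete for specifications with a Horn-SHI TBox in normal form and a UCQ mapping. Hardness holds already for Horn-ALCHI.*

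The upper bound expresses each possible failure of transitivity in $\mathcal C(\mathcal A)$ as a failure of query containment. Decidability is lost if we add either functionality or disjunction.

**Theorem 13.** *CQ-rewritability and UCQ-rewritability are undecidable for specifications with a Horn-ALCHIQ TBox in normal form and a UCQ mapping, even without existential CIs.*

**Theorem 14.** *CQ-rewritability is undecidable for specifications with an ALCHI TBox in normal form, even if only one CI is not Horn and the mapping just copies three source relations.*

Theorem 14 exploits the fact that a CQ cannot see a symbol that occurs in only some of the models. A UCQ can, and this restores decidability.

**Theorem 15.** *UCQ-rewritability is decidable for specifications with a SHI TBox in normal form and a UCQ mapping.*

## 6 Conclusions

For SHIQ TBoxes in normal form, a UCQ-rewriting into DL-Lite$_R$ can fail to exist for exactly two reasons: an atomic query is not FO-rewritable, or a consistent instance has no universal forest model. For UCQ mappings, this characterization gives a decision procedure in SHI and an optimal one in Horn-SHI.

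Three questions remain: (i) the exact complexity in Theorem 15, where our only lower bound is that of Theorem 12; (ii) rewritings that may ignore some symbols of the TBox, such as those introduced by normalization; (iii) a practical algorithm that generates only the cells that a given mapping can reach.

## References

Barceló, P.; Berger, G.; Lutz, C.; and Pieris, A. 2018. First-order rewritability of frontier-guarded ontology-mediated queries. In *Proc. IJCAI*.

Benedikt, M.; ten Cate, B.; Colcombet, T.; and Vanden Boom, M. 2015. The complexity of boundedness for guarded logics. In *Proc. LICS*.

Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39(4).

Bienvenu, M.; Hansen, P.; Lutz, C.; and Wolter, F. 2016. First order-rewritability and containment of conjunctive queries in Horn description logics. In *Proc. IJCAI*.

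Björklund, H.; Martens, W.; and Schwentick, T. 2008. Optimizing conjunctive queries over trees using schema information. In *Proc. MFCS*.

Bojańczyk, M. 2004. A bounding quantifier. In *Proc. CSL*.

Botoeva, E.; Calvanese, D.; Santarelli, V.; Savo, D. F.; Solimando, A.; and Xiao, G. 2016. Beyond OWL 2 QL in OBDA: Rewritings and approximations. In *Proc. AAAI*. Extended version: arXiv:1511.08412.

Botoeva, E.; Lutz, C.; Ryzhikov, V.; Wolter, F.; and Zakharyaschev, M. 2019. Query inseparability for ALC ontologies. *Artif. Intell.* 272.

Bourhis, P., and Lutz, C. 2016. Containment in monadic disjunctive Datalog, MMSNP, and expressive description logics. In *Proc. KR*.

Calì, A.; Gottlob, G.; and Kifer, M. 2013. Taming the infinite chase: Query answering under expressive relational constraints. *JAIR* 48.

Calvanese, D.; De Giacomo, G.; Lembo, D.; Lenzerini, M.; and Rosati, R. 2007. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *J. Autom. Reasoning* 39(3).

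Chandra, A.; Kozen, D.; and Stockmeyer, L. 1981. Alternation. *JACM* 28(1).

Eiter, T.; Ortiz, M.; Šimkus, M.; Tran, T.-K.; and Xiao, G. 2012. Query rewriting for Horn-SHIQ plus rules. In *Proc. AAAI*.

Feier, C.; Kuusisto, A.; and Lutz, C. 2019. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *LMCS* 15(2).

Furst, M.; Saxe, J.; and Sipser, M. 1984. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory* 17.

Gaifman, H.; Mairson, H.; Sagiv, Y.; and Vardi, M. 1993. Undecidable optimization problems for database logic programs. *JACM* 40(3).

Hernich, A.; Lutz, C.; Papacchini, F.; and Wolter, F. 2018. Horn-rewritability vs PTime query evaluation in ontology-mediated querying. In *Proc. IJCAI*.

Kazakov, Y. 2009. Consequence-driven reasoning for Horn SHIQ ontologies. In *Proc. IJCAI*.

Kikot, S.; Kurucz, A.; Podolskii, V.; and Zakharyaschev, M. 2021. Deciding boundedness of monadic sirups. In *Proc. PODS*.

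Lutz, C., and Wolter, F. 2017. The data complexity of description logic ontologies. *LMCS* 13(4).

Rossman, B. 2008. Homomorphism preservation theorems. *JACM* 55(3).

## A Appendix

### A.1 Proofs of Section 4.1

In a forest, no anonymous element has a loop or lies on a triangle. This gives the following criterion.

> **(Tr)** A forest satisfies the transitivity axioms iff its restriction to the individuals does and, for every transitive role $S$: no anonymous element has both an $S$-predecessor and an $S$-successor, and no individual with an anonymous $S$-successor has an $S$-predecessor other than itself.

An interpretation is a model of $T$ iff all its elements are correct. Correctness of $d$ depends only on the substructure induced by $d$ and its neighbours. For an anonymous $d$, this is its cell with the children attached, except that the parent may carry loops. Such loops matter only if $d$ has an $S$-predecessor and an $S$-successor, which (Tr) excludes in a model. Hence *a forest extending $\mathrm{sat}(\mathcal A)$ by trees is a model iff each element is correct in its site extended by its children*.

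**Proof of Lemma 5.** Take a universal forest model. Its restriction to the individuals is $\mathrm{sat}(\mathcal A)$. Working downwards, keep at each element a minimal set of children that, together with its parent or its individual neighbours, witnesses all existential CIs there. Delete the other children with their subtrees.

The result $K$ is still a model, since all other axioms pass to induced substructures. It is still universal. Every child in $K$ is the only witness of some existential CI at its parent. Therefore:

> **(Rg)** The label of a child $z$ at its parent $d$ is not dominated by the label of any other neighbour of $d$.

All cells of $K$ are viable, and the labels of the children of any element $d$ form a completion $X$ of its site. We show that $X$ is least.

Let $Y$ be any completion of that site. Replace the children of $d$ by those of $Y$, and continue below them with arbitrary completions. The resulting forest $K'$ is a model.

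Consider the path from the root individual to $d$, together with the children of $d$. By universality, this finite part of $K$ has a homomorphism $h$ into $K'$. Every proper ancestor of $d$ has the same labelled neighbours in $K$ and $K'$. So (Rg) and induction along the path give $h(d)=d$.

By (Rg) again, $h$ sends no child of $d$ to the parent of $d$ or to an individual. Hence each label in $X$ is dominated by one in $Y$. Thus $X$ is least, and $K$ is isomorphic to $\mathcal K(\mathcal A)$. ∎

### A.2 Proofs of Section 4.2

**Proof of Theorem 6.** There are exponentially many cells, and exponentially many sets of at most $|T|$ labels. The viable cells are found by repeated elimination. For a fixed set $X$, the statement "$X$ is a completion of $x$" is an FO condition on $x$ and its neighbours. Each $\theta_c$ is a Boolean combination of these conditions and a test of the type. This gives the time bound.

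The implication 3 ⇒ 1 is trivial. For 2 ⇒ 3, the chase of $\langle T_r,\mathcal A_r\rangle$, restricted to $\mathrm{sig}(T)$, is $\mathcal K(\mathcal A)$. So Lemma 5 applies.

For 1 ⇒ 2, let $\langle T',\mathcal A'\rangle$ be the DL-Lite$_R$ ontology. The two ontologies entail the same Boolean UCQs over $\mathrm{sig}(T)$ with constants from $\mathrm{ind}(\mathcal A)$. To see this, conjoin $\mathcal A$ to every disjunct and turn the constants into answer variables.

If $\langle T',\mathcal A'\rangle$ is consistent, let $F$ be its chase restricted to $\mathrm{sig}(T)$. An individual outside $\mathrm{ind}(\mathcal A)$ occurs in no fact of $F$, as it would otherwise be a certain answer. If $\langle T',\mathcal A'\rangle$ is inconsistent, let $F$ consist of all facts over $\mathrm{ind}(\mathcal A)$. In both cases, $F$ satisfies exactly the UCQs entailed by $\langle T,\mathcal A\rangle$. The part $F_0$ of $F$ that is connected to $\mathrm{ind}(\mathcal A)$ is a forest of finite degree. It need not be a model of $T$, but we find one inside it.

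*A model equivalent to $F_0$.* Consider the FO theory that consists of

- $T$ and the distinctness of the individuals,
- all facts of $F_0$, with new constants for its anonymous elements, and
- the negations of all Boolean CQs, with constants from $\mathrm{ind}(\mathcal A)$, that are false in $F$.

A finite union of such CQs is false in $F$, so some model of $\langle T,\mathcal A\rangle$ refutes it. Every finite part of $F_0$ maps into that model. By compactness, the theory has a countable model $J$.

Discard the components of $J$ that contain no individual. Then $J$ is a model of $\langle T,\mathcal A\rangle$, and there is a homomorphism $\alpha\colon F_0\to J$. Every finite part of $J$ that is connected to the individuals maps into $F_0$. As $F_0$ has finite degree, König's lemma gives a homomorphism $\beta\colon J\to F_0$.

*A retract.* The endomorphism $f=\beta\alpha$ maps each ball around $\mathrm{ind}(\mathcal A)$ in $F_0$ into itself, and these balls are finite. So on every ball, the sequences $f^{n!}$ and $f^{n!-1}$ are eventually constant. Their limits $r$ and $g$ are endomorphisms with $rr=r$, $gf=r$ and $rg=g$.

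Let $K$ be the substructure of $F_0$ induced by the image of $r$. It is connected to the individuals, so it is a forest. The homomorphism $\gamma=g\beta\colon J\to K$ satisfies $\gamma\alpha=\mathrm{id}$ on $K$.

Hence $\alpha$ embeds $K$ into $J$ as an induced substructure, and $K$ satisfies all axioms other than the existential CIs. It satisfies those too, since $\gamma$ sends a witness for $\alpha(d)$ to a witness for $d$. Finally, $K$ contains $\mathcal A$, and it is universal because it is contained in $F$. ∎

**Proof of Theorem 7.** If $\mathcal P$ has a UCQ-rewriting, all its UCQs are FO-rewritable, and Theorem 6 gives the forest property.

Conversely, let $\psi_N$ be an FO-rewriting of the atomic query for $N$. In each $\theta_c$, replace the atoms by these rewritings and restrict all variables to $\mathrm{ind}(\mathcal A_{M,D})$, which is FO-definable. Call the result $\theta'_c$. The mapping with assertions $\psi_N\leadsto N$ and $\theta'_c\leadsto G_c$ produces $(\mathcal A_{M,D})_r$.

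On consistent databases, this mapping and $T_r$ give the right answers by Theorem 6. On an inconsistent database, the mapping produces all facts over $\mathrm{sig}(T)$ and $\mathrm{ind}(\mathcal A_{M,D})$, and no other individual. Both specifications then return all tuples. ∎

### A.3 Proofs of Section 4.3

**Proof of Lemma 9.** The closure satisfies the RIs and the transitivity axioms. It changes neither the types nor the roles without transitive subroles. So only the universal restrictions need checking. Those of $T$ and those for the names $Z$ hold because $Z$ propagates along $S$-paths. Those for $L_R$ hold because the closure does not enlarge the range of any role.

Each fresh name has a UCQ *definition*. For $Z$ it is $\exists S^-.\sqcap_iA_i$, and for $L_R$ it is the union of the ranges of the relevant roles $Q$. Interpreting the fresh names by their definitions turns a model of $T$ into a model of $T^+$. Conversely, in a model of $T^+$ each fresh name contains its definition.

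So $\mathcal P^+$ entails a UCQ iff $\mathcal P$ entails the UCQ obtained by unfolding the definitions. It follows that these expansions, and the corresponding reducts, preserve universal forest models.

A UCQ-rewriting of $\mathcal P^+$ is also one of $\mathcal P$. If $\mathcal P$ is UCQ-rewritable, then the definitions are FO-rewritable, and Theorem 7 applies to $\mathcal P^+$. ∎

**Proof of Lemma 10.** By induction on depth, $\mathcal C(\mathcal A)$ maps into every model of $\langle T^+,\mathcal A\rangle$. Such a map is also a homomorphism from the closure. By Lemma 9, the first claim follows once we show $\mathcal C(\mathcal A)\models T^0$.

All types in $\mathcal C(\mathcal A)$ are satisfiable and closed under the consequences of $T^0$, by saturation or by maximality. This gives the propositional CIs and the universal restrictions directed at a parent. Maximality gives the RIs on tree edges and the universal restrictions directed at a child. Satisfiability gives role disjointness on tree edges. Edges between individuals are covered by saturation and consistency. Existential CIs hold by construction.

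Suppose that ${\le}1\,R.B$ applies at $d$, and that $d$ has two $R$-neighbours in $B$. By consistency, they are not both individuals. If both are children, the union of their labels is entailed, contradicting maximality. Otherwise one is a child with label $\lambda$, and the other is an individual or the parent. The restriction forces this other neighbour to be the witness for $\lambda$ in every model. By saturation, or by maximality of the label of $d$ and closure of the parent's type, its label dominates $\lambda$. So the child was never created.

This proves the first claim, and with it the "if" direction of the second.

For "only if", let $K$ be a universal forest model with (Rg), as in Lemma 5. Let $z$ be a child of an element $d$ of type $t$. We show that the label of $z$ is in $\mathrm{req}(t)$.

Delete the subtree of $z$. Give $d$ a new child for each label in $\mathrm{req}(t)$ that no remaining neighbour dominates, and continue below these children as in $\mathcal C(\mathcal A)$. Call the result $K'$.

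Since $K\models T^0$, the label of $z$ dominates the label of each new child. Hence there is a homomorphism $h\colon K'\to K$ that fixes the old elements and sends the new children of $d$ to $z$. Also $K'\models T^0$, by the argument above. The only new case is a new child and an old neighbour of $d$ that violate an at-most restriction. Then $z$ and that neighbour would violate it in $K$.

So $K'^{tr}$ is a model, and $h$ is a homomorphism from it to $K$. Let $y_0,\dots,y_m=z$ be the path in $K$ from the root individual to $z$. By universality, it has a homomorphism $g$ into $K'^{tr}$. By (Rg), $hg$ is the identity on the path.

Assume $g(y_i)=y_i$ with $i<m$, and put $w=g(y_{i+1})$. We claim that every role from $y_i$ to $w$ in $K'^{tr}$ is already present in $K'$. Otherwise, for some transitive $S$, a shortest $S$-path $y_i,v,\dots,w$ in $K'$ has length at least two. Then $S(y_i,h(v))$ and $S(h(v),y_{i+1})$ hold in $K$. As $y_{i+1}$ is a child of $y_i$ in a forest, this forces $h(v)=y_i$. But $v\neq y_i$ is an old element or a new child of $d$. So $h(v)\in\{v,z\}$, a contradiction.

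Thus $w$ is a neighbour of $y_i$ in $K'$ with $h(w)=y_{i+1}$. For $i+1<m$ this means $w=y_{i+1}$, and the induction continues. In the last step, $w$ is a new child whose label dominates that of $z$. The two labels are therefore equal, and the label of $z$ is in $\mathrm{req}(t)$.

Conversely, take an element of $K$ of type $t$, and a label in $\mathrm{req}(t)$ that neither its parent nor an individual neighbour dominates. Some child dominates this label, and by maximality the child has exactly this label. Together with (Rg), this shows $K\cong\mathcal C(\mathcal A)$. ∎

**Proof of Corollary 11.** Consistent Horn-SHIQ and DL-Lite$_R$ ontologies have universal models. So in both logics, the certain answers to a UCQ are the union of those to its disjuncts, and the two notions of rewriting coincide. The rest follows from Theorem 7 and Lemmas 9 and 10. ∎

### A.4 Proof of Theorem 12

We begin with two facts about an arbitrary SHI TBox $T$ and an ABox $\mathcal A$ over $\mathrm{sig}(T)$. An *$R$-edge* of $\mathcal A$ is a pair $(a,b)$ with $Q(a,b)\in\mathcal A$ for some $Q\sqsubseteq^*R$, where $P^-(a,b)$ means $P(b,a)$.

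First, every model $I$ of $\langle T^+,\mathcal A\rangle$ has an *unravelling* $J$. Keep the individuals, their types, and only the edges of $\mathcal A$. Whenever a CI with right-hand side $\exists R.B$ applies to an element, add a copy of a witness as a child, joined by $R$ and its superroles. Then $J$ is a forest model of $T^0$ with at most $|T|$ children per element. Moreover, $J^{tr}$ is a model of $T^+$ that maps into $I$.

Second, the entailed role assertions have a simple description.

**Lemma 16.** *Let $T$ be a SHI TBox in normal form, and let $\langle T^+,\mathcal A\rangle$ be consistent. It entails $R(a,b)$ iff (i) $(a,b)$ is an $R$-edge, or (ii) a nonempty path of $S$-edges leads from $a$ to $b$ for a transitive $S\sqsubseteq^*R$, or (iii) $a=b$ and $L_R(a)$ is entailed.*

*Proof.* Each condition suffices, (iii) by the definition of $L_R$. Suppose that none holds. Unravel a model, chosen with $a\notin L_R$ if $a=b$. If $R(a,b)$ held in $J^{tr}$, then $J$ would have an $S$-path from $a$ to $b$ for a transitive $S\sqsubseteq^*R$. Remove its excursions into the trees. As (ii) fails, nothing remains. So $a=b$, and the path goes to a child of $a$ and back. This forces $L_R(a)$, a contradiction. ∎

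**Upper bound.** By Lemma 9 and Corollary 11, we may work with $\mathcal P^+$, which has polynomial size. We use the following unary queries over the source database.

- $[u](x)$: $x$ is an individual of which all concept names in $u$ are certain.
- $\langle R\rangle U(x)$, for a unary query $U$: $R(x,y)$ is certain for some individual $y$ with $U(y)$.

An existential rule is *frontier-guarded* if one body atom contains all variables shared by body and head. Barceló et al. (2018) prove that it is decidable in 2ExpTime whether the query defined by such rules and a UCQ, over a given data schema, is FO-rewritable. We express our queries in this form, with polynomial size.

Let $\mathrm{Edge}(R)$ be the set of mapping CQs $\varphi(x,y)$ that generate an $R$-edge $(x,y)$. Take the following rules:

- the concept assertions of the mapping, and rules collecting all individuals in a predicate $\mathsf{Ind}$;
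- the axioms of $T^0$ as guarded rules, with a nullary $\mathsf{Fail}$ for $\bot$, and with a predicate for $\top$ that holds of all individuals and all created elements;
- $\bigwedge_iA_i(x)\wedge\varphi(x,y)\to B(y)$, for each CI $\sqcap_iA_i\sqsubseteq\forall R.B$ of $T^0$ and $\varphi\in\mathrm{Edge}(R)$;
- $\varphi_1(x,y)\wedge\varphi_2(x,y)\to\mathsf{Fail}$, for each axiom $R_1\sqcap R_2\sqsubseteq\bot$ and $\varphi_i\in\mathrm{Edge}(R_i)$.

These rules are frontier-guarded. They perform the chase of $\langle T^0,\mathcal A_{M,D}\rangle$ with the ABox edges left implicit. By Lemma 9, $T^0$ and $T^+$ agree on consistency and on concept assertions. So $[u](x)$ holds iff $\mathsf{Ind}(x)$ holds and the rules derive either $\mathsf{Fail}$ or all of $u$ at $x$.

For $\langle R\rangle U$, Lemma 16 gives rules with a one-variable frontier. For (i) and (ii), they propagate backwards from $U$ along the CQs in $\mathrm{Edge}(R)$ and $\mathrm{Edge}(S)$. For (iii), the body is $\mathsf{Ind}(x)\wedge L_R(x)\wedge U(x)$. For inconsistent databases, it is $\mathsf{Fail}\wedge\mathsf{Ind}(x)\wedge\mathsf{Ind}(y)\wedge U(y)$.

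*Atomic queries.* Let $\mathsf{Mk}$ be a fresh unary source relation. The query $P(x,y)$ is FO-rewritable iff $\langle P\rangle\mathsf{Mk}$ is. For "if", replace each atom $\mathsf{Mk}(z)$ by $z=y$. So we test all $[\{A\}]$ and all $\langle P\rangle\mathsf{Mk}$, and reject if one test fails.

*The forest property.* We compute $\mathrm{req}$ by exponentially many CQ entailment tests for guarded rules, each in 2ExpTime (Calì, Gottlob, and Kifer 2013). Without at-most restrictions, the chase joins each child to its parent by one role and its superroles. So every $\lambda\in\mathrm{req}(t)$ consists of the superroles of a single role $R_\lambda$ and a type $u_\lambda$.

Call $\lambda$ *open* at $b$ if $\langle R_\lambda\rangle[u_\lambda](b)$ fails. The children of an individual of type $t$ in $\mathcal C(\mathcal A)$ are exactly the open labels in $\mathrm{req}(t)$.

By Lemma 10 and (Tr), the forest property fails iff there are a consistent $D$, an individual $b$ of type $t$ and a transitive $S$ for which one of the following holds.

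1. Some $\lambda$ is open at $b$, and the subtree of this child contains an element with an $S$-predecessor and an $S$-successor.
2. Labels $\lambda,\lambda'$, possibly equal, are open at $b$, with $R_\lambda\sqsubseteq^*S$ and $R_{\lambda'}\sqsubseteq^*S^-$.
3. Some $\lambda$ with $R_\lambda\sqsubseteq^*S$ is open at $b$, and $S(a,b)$ is certain for some $a\ne b$.

The condition on the subtree in case 1 depends only on $t$ and $\lambda$. It is checked by a search through the cells.

Enumerate the exponentially many choices of a case, $t$, $S$ and labels that meet the conditions not involving $D$. For each, put
$$q^+=[t],\qquad q^-=\bigvee_{A\notin t}[\{A\}]\ \vee\bigvee_{\lambda\text{ chosen}}\langle R_\lambda\rangle[u_\lambda].$$
In case 3, add to $q^+(y)$ the conjunct $\bigvee\exists x\,\varphi(x,y)$, taken over those $\varphi\in\mathrm{Edge}(S)$ whose two answer variables are distinct.

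If the choice is realized at $b$, then $q^+(b)$ holds and $q^-(b)$ fails. In case 3 this uses Lemma 16.

Conversely, suppose that $q^+(b)$ holds and $q^-(b)$ fails on $D$. Then $D$ is consistent, $b$ has type exactly $t$, and the chosen labels are open. In case 3, the match of $\varphi$ might send $x$ to $b$. If so, add to $D$ a copy of $\varphi$ that shares only $y=b$ with it. The new database retracts onto $D$. Our queries are preserved under homomorphisms, so their values at $b$ do not change. The choice is now realized.

It remains to test $q^+\subseteq q^-$. We use the familiar device of adding reachability (cf. Bienvenu et al. 2014). Let $\mathsf{Reach}$ be Boolean graph reachability over fresh relations, and consider
$$q^-\vee(q^+\wedge\mathsf{Reach}).$$
If the containment holds, this query equals $q^-$, which is FO-rewritable because the atomic queries are. Otherwise, fixing a counterexample reduces reachability to it, so it is not FO-rewritable. Thus exponentially many 2ExpTime tests, each on an input of polynomial size, decide the problem.

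**Lower bound.** We use a tiling problem. An instance has a number $n$ in unary, a set $\Gamma$ of tiles, and relations $H,V_1,V_2,\mathit{Ends}\subseteq\Gamma^2$, with $\mathit{Init},\mathit{Acc}\subseteq\mathit{Ends}$.

A *row* is a word of length $2^n$ whose consecutive tiles are in $H$ and whose pair of end tiles is in $\mathit{Ends}$. It is *initial* or *accepting* if this pair is in $\mathit{Init}$ or $\mathit{Acc}$, respectively. A *computation* is a finite tree of rows with accepting leaves, in which every inner row $r$ has two children $r_1,r_2$ with $(r[k],r_i[k])\in V_i$ for all $k$.

It is 2ExpTime-hard to decide whether some computation has an initial root. This is the usual encoding of alternating exponential space (Chandra, Kozen, and Stockmeyer 1981). A tile holds three adjacent tape cells and the two transitions to be taken, which coincide in existential states.

We may assume that *all* computations of the instance have bounded height. Add a track holding a number in base $|\Gamma|+1$, together with the carries for adding one. Let $H$ and $\mathit{Ends}$ check the carries and forbid overflow, and let each $V_i$ require the incremented number in the child. The answer is unchanged, since a smallest computation with a given root repeats no row on a branch.

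The mapping copies a binary relation $F$ and contains, for $a\in\Gamma$ and $i=1,2$:
$$\begin{aligned}
\mathsf{Tile}_a(x)&\leadsto Y^0_{aa}(x),\\
C(x,y)\wedge E(x,y)\wedge G(y,y)&\leadsto B_0(x,y),\\
C(x,y)\wedge E(x,y)\wedge G(y,x)&\leadsto B_1(x,y),\\
\exists p\,\big(N_i(x,y)\wedge E(x,y)\wedge E(p,x)\big)&\leadsto R_i(x,y).
\end{aligned}$$
For each $i$ and $(a,b)\notin V_i$, it also maps the following *error query* to $\mathsf{Err}(x_0)$:
$$\begin{aligned}
&N_i(x_0,y_0)\wedge\mathsf{Tile}_a(x_n)\wedge\mathsf{Tile}_b(y_n)\wedge{}\\
&\bigwedge_{j=1}^n\big(C(x_{j-1},x_j)\wedge C(y_{j-1},y_j)\wedge G(x_j,u_j)\wedge G(y_j,v_j)\wedge E^{j}(z_j,u_j)\wedge E^{j+1}(z_j,v_j)\big).
\end{aligned}$$
Here $E^j$ denotes an $E$-path of length $j$, and all variables other than $x_0$ are existential. Comparing address bits through path lengths follows Björklund, Martens, and Schwentick (2008).

The TBox consists of $\mathsf{Err}\sqsubseteq\bot$, $\exists F.\mathsf{Goal}\sqsubseteq\mathsf{Goal}$, and
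$$\begin{aligned}
\exists B_0.Y^j_{ab}\sqcap\exists B_1.Y^j_{cd}&\sqsubseteq Y^{j+1}_{ad}&&\text{for }j<n,\ (b,c)\in H,\\
Y^n_{ab}&\sqsubseteq W_{ab}&&\text{for }(a,b)\in\mathit{Acc},\\
Y^n_{ab}\sqcap\exists R_1.W\sqcap\exists R_2.W&\sqsubseteq W_{ab},\quad W_{ab}\sqsubseteq W&&\text{for }(a,b)\in\mathit{Ends},\\
W_{ab}&\sqsubseteq\mathsf{Goal}&&\text{for }(a,b)\in\mathit{Init}.
\end{aligned}$$
To normalize it, replace each $\exists R.A$ by a fresh name $A'$ and add $A\sqsubseteq\forall R^-.A'$. The result is in Horn-ALCHI. We show that the specification is CQ-rewritable iff no computation has an initial root.

*Suppose that none has.* A database is inconsistent iff an error query matches, which is an FO condition. Let $D$ be consistent. A derivation of $Y^n_{ab}$ spells out a word of length $2^n$ along a binary tree of $B_0$- and $B_1$-edges. So a derivation of $W_{ab}$ describes a tree of rows with accepting leaves.

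Assume that two of these rows violate $V_i$ at some position. Map the $x_j$ and $y_j$ to the two branches with that address.

- If bit $j$ is 0, put $u_j=x_j$, $v_j=y_j$ and $z_j=x_0$.
- If bit $j$ is 1, put $u_j=x_{j-1}$ and $v_j=y_{j-1}$, and let $z_j$ be an $E$-predecessor of $x_0$.

This is a match of an error query, a contradiction. So the tree of rows is a computation.

Consequently $\mathsf{Goal}$ is never derived, and all derivations have height bounded independently of $D$. On consistent databases, each atomic query is thus a finite union of CQs. Corollary 11 gives a rewriting.

*Suppose that some computation has an initial root.* Encode it as a database, with one binary tree per row and exactly the source facts needed for the intended edges and tiles. Use a fresh element for each $p$. The elements can be assigned levels so that each $E$-edge raises the level by one.

In a match of an error query, $y_j$ lies one level below $x_j$ in the tree, and $v_j$ lies one level below $u_j$. Each $x_j$ and $y_j$ has a single $G$-successor, which is itself for bit 0 and its parent for bit 1. So the two addresses agree, and the tiles satisfy $V_i$. Hence no error query matches.

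The database is therefore consistent, and it derives $\mathsf{Goal}$ at its root. Attach an arbitrary $F$-graph there. Then $\mathsf{Goal}$ expresses reachability of the root, so it is not FO-rewritable. ∎

### A.5 Proofs of Theorems 13 and 14

Both proofs reduce from halting of deterministic two-counter machines started in $(p_0,0,0)$. A transition $\delta$ leads from a state $p$ to a state $p'$. It increments one counter, decrements it if it is positive, or requires it to be zero. No transition applies in the halting state $p_f$, and exactly one applies in every other configuration.

**Proof of Theorem 13.** The mapping copies binary relations $\mathsf{Pred},C_1,C_2$ to roles, which the TBox declares functional. The mapping also contains
$$\mathsf{Zero}(x)\wedge\mathsf{Pred}(x,y)\leadsto\mathsf{Err}(x),\qquad
\mathsf{Start}(x)\wedge C_1(x,v)\wedge C_2(x,v)\wedge\mathsf{Zero}(v)\leadsto A_{p_0}(x),$$
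and, for each transition $\delta$ on counter $i$,
$$\mathsf{Next}(x,y)\wedge C_i(x,v)\wedge C_i(y,v')\wedge C_{3-i}(x,w)\wedge C_{3-i}(y,w)\wedge o_\delta\leadsto R_\delta(x,y).$$
Variables missing from the head are existential. The formula $o_\delta$ is $\mathsf{Pred}(v',v)$ for an increment, $\mathsf{Pred}(v,v')$ for a decrement, and $\mathsf{Zero}(v)\wedge\mathsf{Zero}(v')$ for a zero test. The remaining axioms are $\mathsf{Err}\sqsubseteq\bot$ and $A_p\sqsubseteq\forall R_\delta.A_{p'}$, for $\delta$ from $p$ to $p'$.

Inconsistency is an FO condition. In a consistent database, give an element the value $k$ if its $\mathsf{Pred}$-chain reaches $\mathsf{Zero}$ after $k$ steps. Each element has at most one value. By induction, if $A_p(y)$ is derived using $k$ transitions, then $p$ and the values of the $C_1$- and $C_2$-successors of $y$ form the $k$-th configuration of the run.

If the machine halts, the derivations thus have bounded length. All atomic queries are FO-rewritable, and Corollary 11 gives a rewriting.

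Suppose that it does not halt. For $w\in\{0,1\}^k$, build a database with the numbers $0,\dots,k$ and elements $e_{j,s}$, for $0\le j\le k$ and $s\in\{0,1\}$. Let $e_{j,s}$ point to the counter values of the $j$-th configuration. Add $\mathsf{Start}(e_{0,0})$ and all facts $\mathsf{Next}(e_{j-1,s},e_{j,s\oplus w_j})$.

This database is consistent. Some $A_p$ is certain at $e_{k,0}$ iff $w$ has even parity. FO-rewritings of the $A_p$ would thus give constant-depth circuits of polynomial size for parity, which do not exist (Furst, Saxe, and Sipser 1984). ∎

**Proof of Theorem 14.** The *public* symbols are concept names $\mathsf{Begin}$ and $\mathsf{End}$, and two role names $\delta^1,\delta^2$ for each transition. We define four trees over them.

- $G_1$ has a centre $o$ and one leaf per state. For $\delta$ from $p$ to $p'$, it has the edges $\delta^1(p,o)$ and $\delta^2(o,p')$. $\mathsf{Begin}$ holds at $p_0$, and $\mathsf{End}$ at $p_f$.
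- $G_2$ has a centre $o$ and one leaf per transition, with edges $\delta^1(o,\delta)$ and $\delta^2(\delta,o)$. Both concept names hold at $o$.
- $G_{2+i}$, for $i=1,2$, is the ray $0,\frac12,1,\frac32,\dots$. If $\delta$ permits the value $k$ of counter $i$ and turns it into $k'$, there are edges $\delta^1(k,m)$ and $\delta^2(m,k')$, where $m=\min(k,k')+\frac12$. $\mathsf{Begin}$ holds at 0, and $\mathsf{End}$ at all integers.

In the direct product of these trees, identify $(p,o,k_1,k_2)$, for integers $k_1,k_2$, with a configuration. Every neighbour of a configuration has the form $(o,\delta,m_1,m_2)$. For a fixed $\delta$, the value $m$ determines both $k$ and $k'$. So such a neighbour has exactly two incident edges, which join a configuration to its successor under $\delta$.

The only $\mathsf{Begin}$ element of the product is the initial configuration. The $\mathsf{End}$ elements are the halting configurations. By determinism, two configurations are connected iff their runs meet. Hence:

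> (∗) The machine halts iff some connected Boolean CQ containing both $\mathsf{Begin}$ and $\mathsf{End}$ holds in all four trees.

Each $G_j$ has finitely many subtrees up to isomorphism. So Horn-ALCHI axioms generate it from a name $\mathsf{Root}_j$, using one auxiliary concept name per kind of node and one auxiliary role name per kind of edge. These symbols, and the symbols $H_j$ and $U_j$ below, are *private* to $j$. Only private symbols occur on the left of the generating axioms.

The TBox contains these axioms and, for $j=1,\dots,4$,
$$\mathsf{Src}\sqsubseteq H_1\sqcup H_2\sqcup H_3\sqcup H_4,\qquad H_j\sqsubseteq\forall F.H_j,\qquad H_j\sqcap\mathsf{Tgt}\sqsubseteq\exists U_j.\mathsf{Root}_j.$$
It also contains a part $T_a$, expressible in DL-Lite$_R$, that attaches two disjoint pairs of anonymous elements to every $\mathsf{Tgt}$ element by fresh roles. Within each pair, the two elements are joined by all public roles in both directions. Both elements of the first pair satisfy $\mathsf{Begin}$, and both elements of the second satisfy $\mathsf{End}$. The mapping $M$ copies $\mathsf{Src}$, $\mathsf{Tgt}$ and $F$.

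Given $D$, let $I_0$ be the chase of $\langle T_a,\mathcal A_{M,D}\rangle$. Extend it to a model $I_j$ by putting $H_j$ on all individuals that are $F$-reachable from $\mathsf{Src}$, and attaching $G_j$ to those among them in $\mathsf{Tgt}$.

*Suppose that the machine does not halt.* Let $q(\vec a)$ be a certain CQ. Each private symbol is empty in some $I_j$, so $q$ uses none. Hence, in $I_j$, each connected component of $q$ maps entirely into $I_0$ or entirely into a copy of $G_j$.

A component that does not map into $I_0$ is therefore Boolean, uses only public symbols, and holds in all four trees. It is bipartite, and by (∗) it omits $\mathsf{Begin}$ or $\mathsf{End}$. So it maps into one of the two pairs. These are present, since a tree was attached to a $\mathsf{Tgt}$ element. Thus $q(\vec a)$ holds in $I_0$. It follows that $T_a$, padded with trivial inclusions, and $M$ form a CQ-rewriting.

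*Suppose that the machine halts.* Let $q$ be the query from (∗). If some $\mathsf{Tgt}$ element is reachable from $\mathsf{Src}$, every model contains an image of some $G_j$, so $q$ is certain. Otherwise $q$ fails in $I_1$, since neither pair carries both concept names. So $q$ expresses reachability, and no CQ-rewriting exists. ∎

### A.6 Proof of Theorem 15

We again work with $\mathcal P^+$ and check the two conditions of Theorem 7.

*Atomic queries.* We express $[\{A\}]$ and $\langle P\rangle\mathsf{Mk}$ in monadic disjunctive Datalog, following Bienvenu et al. (2014). The program chooses for each individual a type that is realized in some model of $T^0$. It derives $\mathsf{Fail}$ if the choice misses an asserted concept name or violates a universal restriction along an ABox edge. It also derives $\mathsf{Fail}$ if the ABox edges violate role disjointness.

The choices that avoid $\mathsf{Fail}$ are exactly those induced by models, because a tree-shaped model of the chosen type can be attached to each individual. The output rules are those of Section A.4.

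For such programs, FO-rewritability is decidable (Feier, Kuusisto, and Lutz 2019), and so is containment (Bourhis and Lutz 2016). We reject unless all our programs are FO-rewritable. They are preserved under homomorphisms, so they are then equivalent to UCQs (Rossman 2008). We find these UCQs by enumeration.

This yields a number $\ell$ such that every assertion that is certain on $D$ is certain on a subset of at most $\ell$ facts. Put $m=\ell(3|T^+|+1)$.

*Small databases suffice.* Assume that every consistent database with at most $m$ facts has a universal forest model. Let $D$ be any consistent database. For each individual $b$, choose $D_b\subseteq D$ with at most $m$ facts on which the following are certain:

- some assertion about $b$;
- all concept names that are certain for $b$ on $D$;
- for each transitive $S$, an assertion $S(a,b)$ with $a\ne b$, if one is certain on $D$.

Take a universal forest model $K_b$ for $D_b$. Attach its tree at $b$ to $\mathrm{sat}(\mathcal A_{M,D})$, for every $b$, and call the result $K$.

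The type of $b$ is the same in $K$ and $K_b$, and its witnesses in $K_b$ remain witnesses in $K$. So the disjunctive and existential CIs hold at $b$. Universal restrictions, RIs and disjointness axioms hold between individuals by saturation and consistency. Along tree edges and at anonymous elements, the axioms other than transitivity hold as in $K_b$. Transitivity follows from (Tr) and the third item above.

Thus $K$ is a model. Every finite part of the tree at $b$ is entailed on $D_b$, and hence on $D$. So $K$ is universal.

*A single database.* Up to isomorphism, finitely many consistent ABoxes $\mathcal A$ remain to be checked. For each, compute $\mathrm{sat}(\mathcal A)$ and the cells that occur in $\mathcal K(\mathcal A)$. If some element has no least completion, reject by Lemma 5. Otherwise $\mathcal K(\mathcal A)$ is a model. By the same lemma, we only have to decide whether it is universal.

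It is not universal iff, for some individual $b$, some $n$ and some model $I$, the first $n$ levels of the tree at $b$ do not map into $I$. By unravelling, we may take $I=J^{tr}$, where $J$ is a forest model of $\langle T^0,\mathcal A\rangle$ with at most $|T|$ children per element.

Consider a game with positions $(x,c)$, where $x\in I$ and $c$ is either $b$ or a cell. It starts at $(b,b)$. Spoiler picks a label in the least completion of $c$. Duplicator picks a neighbour $y$ of $x$ whose label dominates it. Play continues at $y$ and the cell of the chosen child. Spoiler wins if Duplicator cannot move.

The first $n$ levels fail to map iff Spoiler can win within $n$ rounds. In that case he can do so positionally, by always choosing a fastest win.

We use the following theorem of Bojańczyk (2004). Let $\mathbb BX.\chi$ say that the sets satisfying $\chi$ have a common finite bound on their size. Over the infinite binary tree, satisfiability is decidable for formulas built from monadic second-order (MSO) formulas by $\wedge$, $\vee$, $\exists$ and $\mathbb B$.

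The forest $J$ and a positional strategy can be encoded by finitely many sets $\vec Y$ of tree nodes. The relations of $J^{tr}$, and reachability between positions under the strategy, are MSO-definable. So the following are MSO formulas.

- $\psi(\vec Y)$ says that $J$ is a model of $\langle T^0,\mathcal A\rangle$, that the strategy gives a move at every reachable position, and that no reachable position lies on a cycle.
- $\chi(X,\vec Y)$ says that $X$ is the set of first components of a finite set of reachable positions that is linearly ordered by reachability.

Each element occurs in a bounded number of positions. Therefore
$$\exists\vec Y\,\big(\psi\wedge\mathbb BX.\chi\big)$$
is satisfiable iff, in some model, Spoiler wins within a bounded number of rounds. Testing this formula for every $b$ decides whether $\mathcal K(\mathcal A)$ is universal. ∎
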